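# Approximate Dynamical Universality of Truncated Backpropagation and RFLO Learning in Linear Recurrent Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Truncated backpropagation through time (tBPTT) and random feedback local online (RFLO) learning train recurrent neural networks (RNNs) with updates that are not gradients. For data-aligned linear RNNs, Williams, Payeur and Lajoie (2026) reduced both rules to uncoupled three-dimensional systems and asked how far this description extends. We show that with general linear teachers, the same infinite-data, continuous-time learning equations can approximate any smooth flow on a trapping region. We construct a teacher and an open set of initial weights from which selected eigenvalues of the student follow the prescribed vector field for all training time, with arbitrarily small error, after a constant rescaling of time. For tBPTT this holds for every fixed truncation length, from an exactly aligned student, with input-output correlations arbitrarily close to diagonal. The teacher, however, has many timescales per channel. For RFLO it holds with a single output, so that the weight change has rank one. The student can then also be wider than the teacher, if it receives extra inputs that the teacher ignores. In particular, both rules can be chaotic at vanishing learning rate.

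## 1. Introduction

Exact gradients in RNNs require information that is distant in space or time. Practical training and models of synaptic plasticity therefore rely on approximations. Two standard ones are tBPTT (Williams & Peng, 1990), which stops propagating errors after $\tau$ steps, and RFLO (Murray, 2019), which combines eligibility traces with random feedback (Lillicrap et al., 2016). Neither rule has to decrease the loss. One would like to know what structure survives in their dynamics once this guarantee is gone.

Linear networks are the natural place to ask. Gradient descent has been analyzed in feedforward (Saxe et al., 2014) and recurrent (Hardt et al., 2018; Proca et al., 2025) linear networks, with recent extensions to noisy networks (Vastola & Rajan, 2026) and reward-based rules (Maoutsa, 2026). Convergence of tBPTT is known when its relative bias is controlled (Aicher et al., 2019), and locally when its window grows (Massé & Ollivier, 2020). Closest to us, Williams, Payeur and Lajoie (2026), henceforth WPL, described the fixed points and stability of RFLO and one-step tBPTT under data alignment. They found that tBPTT behaves much like full BPTT, and proved that RFLO only makes low-rank weight changes. They left non-aligned teachers open, and suggested that their theory might extend to weakly interacting modes.

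Some failures of non-gradient rules are known. Feintuch's (1976) adaptive filter, a relative of one-step truncation, need not converge to a minimum of its error (Johnson & Larimore, 1977). Ninou et al. (2025) observed chaos in simulations of linear feedforward networks in which the sign of some updates is reversed. Rigorous results of the kind we seek exist for other equations: competing species (Smale, 1976), parabolic equations (Poláčik, 1995), and replicator learning in games, which approximates any flow over a prescribed finite horizon (Andrade et al., 2021). We know of no such result for tBPTT or RFLO.

We adopt the strategy of that literature, which is to realize a prescribed vector field on slow variables. As in Funahashi and Nakamura (1993), the field is assembled from functions of one variable. The difficulty here is that the network is linear, the rule is fixed, and all weights are trained. Our main findings are:

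1. For every fixed $\tau$, the eigenvalues of a student trained by tBPTT can approximately follow any smooth flow on a trapping region, forever and from an open set of initial weights. This set contains exactly aligned students. The teacher has many timescales per channel, but its cross-channel correlations can be arbitrarily weak (Theorem 3.1).
2. RFLO can follow the same flows with one output, using rank-one weight changes. This remains true for arbitrarily wide students when task-irrelevant inputs are added (Theorem 3.2).
3. For suitable teachers, both rules fail to converge on an open set of initial weights, and their trajectories realize every binary sequence (Corollary 3.3).

## 2. Methods

We first recall the model and the learning equations. We then define what it means for learning to follow a prescribed flow.

### 2.1. Student-Teacher Model

The student has state $h_{l+1}=Wh_l+Bx_l\in\mathbb R^n$ and output $Ah_l\in\mathbb R^o$, where the inputs $x_l\in\mathbb R^m$ are i.i.d. standard Gaussian. The teacher is a stable network of the same form, with weights $(A_\star,W_\star,B_\star)$ and width $n_\star$. It affects learning only through its impulse response. We write

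$$H_l=A_\star W_\star^lB_\star,\qquad H(\zeta)=\sum_{l\ge0}H_l\zeta^l,\qquad \|H\|_1=\sum_{l\ge0}\|H_l\|_F .$$

We call the teacher a *sum of decays* if $W_\star$ is diagonal with entries in $(0,1)$. With $\mathcal E_l=AW^lB-H_l$, the expected loss on long sequences is $\mathcal L=\frac12\sum_l\|\mathcal E_l\|_F^2$.

### 2.2. Learning Algorithms

As in WPL, we take expected updates in the limit of long sequences and small learning rate. When $W$ has spectral radius below one, the weights $\theta=(A,W,B)$ evolve in training time $t$ by

$$\dot A=-\sum_{l\ge0}\mathcal E_l(W^lB)^\top,\qquad \dot B=-\sum_{s\ge0}M_s^\top\mathcal E_s,\qquad \dot W=-\sum_{s\ge0}\sum_{l>s}M_s^\top\mathcal E_l(W^{l-s-1}B)^\top. \tag{1}$$

The rules differ in the feedback $M_s$:

- **BPTT:** $M_s=AW^s$.
- **tBPTT:** $M_s=AW^s$ for $s<\tau$, and $M_s=0$ otherwise.
- **RFLO:** $M_s=\hat w^sR$, with a fixed matrix $R$ and a scalar $|\hat w|\le1$.

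### 2.3. Data Alignment

The $H_l$ are the input-output correlation matrices of the data. For $m=o$, we measure the interaction between channels by

$$\iota(H)=\sum_l\|H_l-\mathrm{Diag}(H_l)\|_F .$$

If $\iota(H)=0$ and $A,W,B$ start diagonal, tBPTT keeps them diagonal and each channel learns independently. Up to orthogonal changes of basis, this is the data-aligned setting. WPL further assume that each teacher channel is a single exponential. We do not make that assumption.

### 2.4. Target Dynamics

Fix disjoint closed intervals $I_1,\dots,I_k\subset(0,1)$. A *target* is a smooth vector field $f$ on $\mathbb R^k$, together with a nonempty compact set $\Omega=\{g\le0\}$ in the interior of $I_1\times\dots\times I_k$. Here $g$ is smooth and $\nabla g\cdot f<0$ on $\{g=0\}$. Any flow with such a trapping region can be placed in the box by an affine change of variables.

An *$\varepsilon$-orbit* is a $C^1$ curve $z:[0,\infty)\to\Omega$ with $|\dot z-f(z)|\le\varepsilon$. By Grönwall's inequality, it is $O(\varepsilon)$-close to an exact orbit on every time interval of fixed length, however late.

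**Definition 2.1.** Learning *emulates* $(f,\Omega)$ with accuracy $\varepsilon$ if there are $\nu,\varrho>0$ and a continuous map $\Theta$ from $\Omega$ to the weights such that, whenever $z_0\in\Omega$ and $|\theta(0)-\Theta(z_0)|\le\varrho$:

(a) the solution of (1) exists for all $t\ge0$, with the spectral radius of $W(t)$ bounded away from one;

(b) $W(t)$ has exactly one eigenvalue $\zeta_i(t)$ in each $I_i$;

(c) there is an $\varepsilon$-orbit $z$ with $z(0)=z_0$, jointly continuous in time, $z_0$ and $\theta(0)$, such that

$$|(\zeta_1(t),\dots,\zeta_k(t))-z(\nu t)|\le\varepsilon\qquad\text{for all }t\ge0 .$$

The region $\Omega$ does not shrink with $\varepsilon$. The student's timescales therefore move by a prescribed finite amount.

## 3. Results

### 3.1. tBPTT on Nearly Aligned Data

**Theorem 3.1.** *Fix $\tau\ge1$, a target $(f,\Omega)$ and $\varepsilon>0$. There are $n$ and a sum-of-decays teacher with $m=o=n$ and $\iota(H)\le\varepsilon$ for which tBPTT, on a student of width $n$, emulates the target with accuracy $\varepsilon$. The initial weights $\Theta(z_0)$ are diagonal, and the student's impulse response satisfies $\iota\le\varepsilon$ throughout training. The conclusions persist under sufficiently small $\|\cdot\|_1$-perturbations of the teacher.*

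The proof is in Appendix B. It uses teachers of the form $H(\zeta)=\mathbf I+\zeta^\tau\Phi(\zeta)$. The update depends on $\Phi$ only through its values at the student's eigenvalues. If these lie in disjoint intervals, we can program $\Phi$ separately on each one.

We choose the diagonal of $\Phi$ so that each eigenvalue can rest anywhere in its interval. A weak entry $\Phi_{ji}$ then adds a term proportional to $\Phi_{ji}(\zeta_i)\Phi_{ji}(\zeta_j)$ to $\dot\zeta_j$, with no reciprocal effect on $\dot\zeta_i$ at leading order. These one-way couplings make the eigenvalues behave as the units of a nonlinear network.

For the result to hold for all time, the readout must also be controlled. When $\tau=1$, a conservation law confines it. When $\tau\ge2$, we make it grow like $\sqrt t$ while remaining well conditioned.

### 3.2. RFLO with a Single Output

**Theorem 3.2.** *Fix $|\hat w|\le1$, $R_0>0$, a target $(f,\Omega)$ and $\varepsilon>0$. There are $n_0$ and a sum-of-decays teacher with one output and $n_0$ inputs for which the following holds. Let the student have any width $n\ge n_0$ and $m=n$ inputs, of which the teacher ignores the last $n-n_0$. For every feedback $R$ of norm $R_0$, RFLO emulates the target with accuracy $\varepsilon$. The conclusion persists under sufficiently small perturbations of $R$ and of the teacher in $\|\cdot\|_1$.*

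By Proposition 3.1 of WPL, $W(t)-W(0)$ has rank at most one here. The rank bound thus excludes none of these eigenvalue dynamics. Insufficient width is not the cause either, since for $n\ge n_\star$ the architecture can represent the teacher exactly.

The proof, in Appendix C, writes $W=C+\mathbf 1q^\top$. It shows that RFLO can approximate the equation

$$\dot q=\sum_j\big(\alpha(\zeta_j)+\beta(\zeta_j)\cdot q\big)\nabla_q\zeta_j$$

for arbitrary continuous functions $\alpha$ and $\beta$. We use $k$ eigenvalues to carry the state and the others to compute $f$.

### 3.3. Non-Convergence and Chaos

**Corollary 3.3.** *In the setting of either theorem, with $k=4$, there are a teacher, a continuous path of initial weights, a point $\bar\zeta\in\mathbb R^4$ and $c>0$ with these properties.*

1. *From all initial weights near the path, $(\zeta_1,\zeta_2)$ circles $(\bar\zeta_1,\bar\zeta_2)$ forever, at distance at least $c$ and with bounded time per turn. Let $\phi(t)$ be its continuous polar angle, with $\phi(0)$ near $0$.*
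2. *For every sequence $s_0,s_1,\ldots\in\{-1,1\}$, some initial weights on the path give*
$$s_j\,(\zeta_3(t)-\bar\zeta_3)\ge c\qquad\text{whenever }|\phi(t)-2\pi j-\pi/2|\le1 .$$

After $j$ turns there are at least $2^j$ distinguishable learning histories, although the equations contain no sampling noise and no finite step size. BPTT cannot behave this way. It satisfies $\int_0^\infty|\dot\theta|^2dt\le\mathcal L(\theta(0))$, so its weights cannot keep moving at a positive average speed.

## 4. Discussion

These results limit how far the theory of WPL can be extended. A description of tBPTT or RFLO that covers all linear teachers must accommodate approximate copies of every smooth flow on a trapping region. Four natural restrictions do not remove this obstacle: a long but fixed window, a teacher with positive real eigenvalues, rank-one updates for RFLO, and weak cross-channel correlations for tBPTT.

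The last case contrasts sharply with exact alignment. When $\iota(H)=0$, the channels of an aligned student are independent. For any $\varepsilon>0$, the class $\iota(H)\le\varepsilon$ already emulates every target. An extension to weakly interacting modes must therefore use more than the size of the interactions. This does not refute the suggestion of WPL for perturbations of a fixed teacher with one exponential per channel. Our channels contain many exponentials, tuned so that weak interactions determine the slow dynamics.

The main limitation is that these are existence results. We give no useful bounds on the width, the teacher norm, the speed $\nu$ or the radius $\varrho$. The initial readout is large, so the theorems do not address small random initialization. The vector field is approximated uniformly, and we do not claim exact conjugacy. We leave open whether tBPTT is universal on an open set when the student can represent the teacher, and whether RFLO is universal on nearly aligned data.

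## References

- Aicher, C., Foti, N. J., and Fox, E. B. Adaptively truncating backpropagation through time to control gradient bias. *UAI*, 2019.
- Andrade, G. P., Frongillo, R., and Piliouras, G. Learning in matrix games can be arbitrarily complex. *COLT*, 2021.
- Arora, S., Cohen, N., and Hazan, E. On the optimization of deep networks: Implicit acceleration by overparameterization. *ICML*, 2018.
- Feintuch, P. L. An adaptive recursive LMS filter. *Proc. IEEE* 64, 1976.
- Funahashi, K. and Nakamura, Y. Approximation of dynamical systems by continuous time recurrent neural networks. *Neural Networks* 6, 1993.
- Hardt, M., Ma, T., and Recht, B. Gradient descent learns linear dynamical systems. *JMLR* 19, 2018.
- Johnson, C. R. and Larimore, M. G. Comments on and additions to "An adaptive recursive LMS filter". *Proc. IEEE* 65, 1977.
- Lillicrap, T. P., Cownden, D., Tweed, D. B., and Akerman, C. J. Random synaptic feedback weights support error backpropagation for deep learning. *Nature Communications* 7, 2016.
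- Maoutsa, D. A dynamical systems theory of reward-modulated learning in linear recurrent networks. arXiv:2612.06281, 2026.
- Massé, P.-Y. and Ollivier, Y. Convergence of online adaptive and recurrent optimization algorithms. arXiv:2005.05645, 2020.
- Murray, J. M. Local online learning in recurrent networks with random feedback. *eLife* 8, 2019.
- Ninou, H., Kadmon, J., and Cayco-Gajic, N. A. Curl descent: Non-gradient learning dynamics with sign-diverse plasticity. *NeurIPS*, 2025.
- Poláčik, P. High-dimensional ω-limit sets and chaos in scalar parabolic equations. *J. Differential Equations* 119, 1995.
- Proca, A. M., Dominé, C. C. J., Shanahan, M., and Mediano, P. A. M. Learning dynamics in linear recurrent neural networks. *ICML*, 2025.
- Saxe, A. M., McClelland, J. L., and Ganguli, S. Exact solutions to the nonlinear dynamics of learning in deep linear neural networks. *ICLR*, 2014.
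- Smale, S. On the differential equations of species in competition. *J. Math. Biology* 3, 1976.
- Vastola, J. J. and Rajan, K. A theory of noisy linear recurrent neural network learning dynamics. arXiv:2610.35785, 2026.
- Williams, E., Payeur, A., and Lajoie, G. Dynamics and representation structure of local approximations to gradient-based learning in linear recurrent neural networks. *ICML*, 2026. arXiv:2606.00243.
- Williams, R. J. and Peng, J. An efficient gradient-based algorithm for on-line training of recurrent network trajectories. *Neural Computation* 2, 1990.

## A. Notation and Elementary Facts

We write $\mathbf I$ for the identity, $\mathbf 1$ for the all-ones vector, $\mathbf e_j$ for the coordinate vectors, and $|\cdot|$ for the Euclidean or Frobenius norm. Other symbols introduced in an appendix are local to it.

A *trap* for a continuous field $F$ is a compact set $\mathcal T=\{g_1\le0,\dots,g_N\le0\}$, with smooth $g_i$, such that $\nabla g_i\cdot F<0$ on $\mathcal T\cap\{g_i=0\}$. We use four standard facts.

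**(A1)** A trap for $F$ is a trap for all fields uniformly close enough to $F$. A $C^1$ curve starting in $\mathcal T$ stays there if $|\dot x-F(x)|$ is small enough whenever $x\in\mathcal T$. Indeed, compactness makes the inequalities uniformly strict, so every active $g_i$ decreases.

**(A2)** A continuous vector function on a compact subset of $\mathbb R^k$ is a uniform limit of finite sums $\sum_ja_je^{\ell_j\cdot z}$. This follows from the Stone–Weierstrass theorem.

**(A3)** Every matrix polynomial $H(\zeta)$ is a $\|\cdot\|_1$-limit of sum-of-decays teachers. Indeed, for distinct $\mu_i\in(0,1)$, the function $\zeta^l/\prod_{i=0}^l(1-\mu_i\zeta)$ is a linear combination of the $(1-\mu_i\zeta)^{-1}$. It tends to $\zeta^l$ as all $\mu_i\to0$. Apply this to each entry, with one hidden unit per term.

**(A4)** Let $\mathcal M$ be a compact set of Hurwitz matrices. There are $C,c>0$ such that $M(t)\in\mathcal M$, $|\dot M|\le c$ and $|\dot x-Mx|\le b$ imply
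$$|x(t)|\le C(e^{-ct}|x(0)|+b).$$
To see this, differentiate $x^\top Q(M)x$, where $Q(M)\succ0$ solves $M^\top Q+QM=-\mathbf I$ and is smooth in $M$.

## B. Proof of Theorem 3.1

### B.1. An Auxiliary Network

Choose $\varepsilon_1\le\varepsilon/2$ so small that $\nabla g(z)\cdot p<0$ whenever $g(z)=0$ and $|p-f(z)|\le\varepsilon_1$. By (A2), choose $a_j,\ell_j$ with $|\sum_{j\le N}a_je^{\ell_j\cdot z}-f(z)|\le\varepsilon_1/4$ on $\Omega$. Consider

$$\dot z=p,\qquad \dot y_j=\kappa_0(\ell_j\cdot z-y_j),\qquad \dot p=\kappa_0\Big(\sum_ja_je^{y_j}-p\Big) \tag{2}$$

on the set

$$\mathcal T=\{z\in\Omega,\ \ |p-f(z)|\le\varepsilon_1,\ \ |y_j-\ell_j\cdot z|\le\varepsilon_2\text{ for all }j\}.$$

Take $\varepsilon_2$ so small that $|\sum_ja_je^{y_j}-f(z)|\le\varepsilon_1/2$ on $\mathcal T$. On the face $|p-f|=\varepsilon_1$, the derivative of $|p-f|^2$ is at most $-\kappa_0\varepsilon_1^2+O(1)$. On the face $|y_j-\ell_j\cdot z|=\varepsilon_2$, the derivative of $|y_j-\ell_j\cdot z|^2$ is $-2\kappa_0\varepsilon_2^2+O(1)$. So $\mathcal T$ is a trap for large $\kappa_0$, which we now fix.

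Put $\xi=(z,y,p)\in\mathbb R^n$, where $n=2k+N$. System (2) has the form

$$\dot\xi_j=m_{jj}(\xi_j)+\sum_{i\to j}m_{ji}(\xi_i) \tag{3}$$

with smooth $m_{ji}$. Its edges run from $z$ to $y$, from $y$ to $p$, and from $p$ to $z$. Thus no pair is joined in both directions, and every edge has an endpoint of index greater than $k$.

Choose further closed intervals $I_{k+1},\dots,I_n\subset(0,1)$ of positive length, so that all $n$ intervals are disjoint.

### B.2. Output Coordinates

For invertible $A$, put $K=AWA^{-1}$, $D=AB$ and $P=AA^\top$. Then $\mathcal E_l=K^lD-H_l$, and (1) gives

$$\dot P=-V-V^\top,\qquad \dot D=-PG(D-D_H)-VP^{-1}D,\qquad \dot K=PFP^{-1}-[VP^{-1},K], \tag{4}$$

where $[\cdot,\cdot]$ is the commutator and

$$G=\sum_{s<\tau}(K^s)^\top K^s,\qquad D_H=G^{-1}\sum_{s<\tau}(K^s)^\top H_s,$$

$$V=\sum_l\mathcal E_l(K^lD)^\top,\qquad F=-\sum_{s<\tau}\sum_{l>s}(K^s)^\top\mathcal E_l(K^{l-s-1}D)^\top .$$

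Take $H(\zeta)=\mathbf I+\zeta^\tau\Phi(\zeta)$, so that $D_H=G^{-1}$. Define

$$S(x)=\sum_{s<\tau}x^s,\qquad T(u,v)=\sum_{s<\tau}u^sv^{\tau-1-s},\qquad d_v=1/S(v^2).$$

Suppose $K^\top q_j=\zeta_jq_j$ with $\zeta_j\in I_j$ for each $j$, and put $b_j=D^\top q_j$. Summing the series gives

$$Fq_j=T(K^\top,\zeta_j)\,\Phi(\zeta_j)b_j-GK(\mathbf I-\zeta_jK)^{-1}Db_j, \tag{5}$$

$$Vq_j=(\mathbf I-\zeta_jK)^{-1}Db_j-b_j-\zeta_j^\tau\Phi(\zeta_j)b_j. \tag{6}$$

These formulas involve only the values of $\Phi$ on the intervals. We may therefore design $\Phi$ as a smooth function there, and approximate it by a polynomial afterwards. In B.3 and B.4 we set $D=G^{-1}$.

### B.3. A Neutral Diagonal Teacher

Let $\Phi^0$ be diagonal. For $v\in I_j$, set

$$\Phi^0_{jj}(v)=\frac{v}{(1-v^2)T(v,v)},\qquad \Phi^0_{ii}(v)=\kappa\quad(i\ne j),$$

with a constant $\kappa$ to be chosen. At $K=\mathrm{diag}(w)$ with $w_j\in I_j$, equation (5) gives $F=0$. Equation (6) gives $V=-\frac12\mathrm{diag}(\pi(w_j))$, where

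$$\pi(v)=\frac{2d_v}{1-v^{2\tau}}\left(\frac{v^2+v^4+\dots+v^{2\tau}}{\tau}-v^{2\tau}\right). \tag{7}$$

This is positive when $\tau\ge2$.

**Lemma B.1.** *Let $\kappa$ be large enough, and let $K=\mathrm{diag}(w)+Z$ with $Z$ off-diagonal. Then $F=L(w)Z+O(|Z|^2)$, where $L(w)Z$ is off-diagonal. Normalize $(q_j)_j=1$, and let $b_{ij}$ be the part of $(b_j)_i$ that is linear in $Z$.*

1. *$L(w)$ acts on each pair $(Z_{ij},Z_{ji})$ by a $2\times2$ matrix with negative diagonal entries and off-diagonal entries of opposite signs.*
2. *If $(L(w)Z)_{ij}=0$ and $b_{ij}=0$, then $Z_{ij}=Z_{ji}=0$.*

*Proof.* The eigenvalues and the $j$-th component of (5) have no first-order term in $Z$, so $L(w)Z$ is off-diagonal. Fix $i\ne j$ and put

$$u=w_i,\qquad v=w_j,\qquad \chi=\frac{Z_{ji}}{v-u},\qquad \sigma=\frac{S(u^2)-S(uv)}{u-v}\ge0 .$$

To first order, $(q_j)_i=\chi$ and $(K^s)_{ij}=Z_{ij}(u^s-v^s)/(u-v)$. Hence

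$$G_{ij}=\sigma Z_{ij}-\big(S(uv)-S(v^2)\big)\chi,\qquad D_{ij}=-d_ud_vG_{ij},$$

$$T(K^\top,v)_{ij}=\big(T(v,v)-T(u,v)\big)\chi,\qquad \big(K(\mathbf I-vK)^{-1}\big)_{ij}=\frac{Z_{ij}}{(1-uv)(1-v^2)},$$

$$b_{ij}=D_{ij}+d_u\chi=d_ud_v\big(S(uv)\chi-\sigma Z_{ij}\big). \tag{8}$$

The $i$-th component of (5) is therefore

$$\begin{aligned}(LZ)_{ij}={}&\kappa T(u,v)b_{ij}+\Big(1-\frac{T(u,v)}{T(v,v)}\Big)\frac{vd_v\chi}{1-v^2}-\frac{vd_v^2G_{ij}}{1-v^2}\\&-\frac{1}{d_u(1-uv)}\Big(u(d_vD_{ij}+d_ub_{ij})+\frac{d_v^2Z_{ij}}{1-v^2}\Big).\end{aligned}$$

By (8), we can use $(Z_{ij},b_{ij})$ as coordinates on the pair. This gives

$$(LZ)_{ij}=\big(\kappa T(u,v)+c(u,v)\big)b_{ij}-\mu(u,v)Z_{ij}, \tag{9}$$

where $c$ and $\mu$ are smooth and independent of $\kappa$. To compute $\mu$, set $b_{ij}=0$. Then $\chi=\sigma Z_{ij}/S(uv)$, $D_{ij}=-d_u\chi$ and $G_{ij}=\chi/d_v$, so

$$\frac{\mu}{d_v}=\frac{T(u,v)\,v\sigma}{T(v,v)(1-v^2)S(uv)}+\frac1{1-uv}\left(\frac{S(u^2)}{1-v^{2\tau}}-\frac{u\sigma}{S(uv)}\right).$$

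The first term is nonnegative. The second is positive, because

$$u\sigma=\sum_{a,b\ge0,\ a+b\le\tau-2}(u^2)^{a+1}(uv)^b<S(u^2)S(uv).$$

Thus $\mu>0$. Choose $\kappa$ so that $\kappa T+c>0$ on every $I_i\times I_j$ with $i\ne j$.

Substituting (8) into (9), the coefficient of $Z_{ij}$ is negative and that of $Z_{ji}$ has the sign of $w_j-w_i$. This proves part 1. For part 2, (9) gives $Z_{ij}=0$, and then (8) gives $Z_{ji}=0$. ∎

By part 1, each block has negative trace and positive determinant, even after its rows are multiplied by positive numbers. Hence

$$Z\mapsto\Delta\,(L(w)Z)\,\Delta^{-1}\ \text{ is Hurwitz for every positive diagonal }\Delta. \tag{10}$$

### B.4. One-Way Couplings

Let $\alpha_j$ be smooth on $I_j$. For each edge $i\to j$, let $\beta_{ji}$ be smooth on $I_i$ and $\gamma_{ji}$ smooth on $I_j$. Define an off-diagonal matrix $Z^\circ(w)$ by

$$L(w)Z^\circ+\sum_{i\to j}T(w_j,w_i)\,d_{w_i}\,\beta_{ji}(w_i)\,\mathbf e_j\mathbf e_i^\top=0 .$$

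For an edge $i\to j$, the reverse edge is absent, so $(LZ^\circ)_{ij}=0$. Part 2 of Lemma B.1 then gives

$$T(w_j,w_j)\,b_{ij}(Z^\circ)=\Lambda(w_i,w_j)\,\beta_{ji}(w_i),$$

where $\Lambda$ is smooth, *nowhere zero*, and independent of $\alpha,\beta,\gamma$. The slow motion will be governed by

$$\mathcal S_j(w)=\alpha_j(w_j)+\sum_{i\to j}\Lambda(w_i,w_j)\,\beta_{ji}(w_i)\,\gamma_{ji}(w_j).$$

We now match $\mathcal S$ to (3). Put $w_j=c_j+\omega_j\xi_j$. For $j\le k$, take $c_j=0$ and $\omega_j=1$. For $j>k$, take $c_j$ to be the midpoint of $I_j$ and $\omega_j=\omega$ small. Set $\alpha_j=\omega_jm_{jj}(\xi_j)$ and

$$(\beta_{ji},\gamma_{ji})=\begin{cases}\big(m_{ji}(\xi_i),\ \omega_j/\Lambda(c_i,w_j)\big),& i>k,\\[2pt] \big(m_{ji}(\xi_i)/\Lambda(w_i,c_j),\ \omega\big),& i\le k<j.\end{cases}$$

In the coordinates $\xi$, the field $\mathcal S$ differs from (3) by $O(\omega)$ on $\mathcal T$. From now on we regard $\mathcal T$ as a set of vectors $w$. Fix $\omega$ so small that $\mathcal T$ lies in the interior of $\prod_jI_j$, is a trap for $\mathcal S$, and satisfies

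$$|(\mathcal S_1,\dots,\mathcal S_k)-f|\le3\varepsilon/4\quad\text{on }\mathcal T. \tag{11}$$

Fix also a compact neighbourhood $\mathcal T^+$ of $\mathcal T$ in the interior of $\prod_j I_j$.

### B.5. The Teacher

Take small $0<\delta\le\vartheta$, and put $\lambda=(\vartheta\delta)^{-3}$, $\varrho=\lambda^{-2}$ and $\nu=\vartheta\delta^2$. Constants in $O(\cdot)$ below are independent of $\vartheta$ and $\delta$.

*Off-diagonal part.* Define a matrix function on $\bigcup_jI_j$ as follows. For each edge $i\to j$, its $(j,i)$ entry equals $\vartheta\beta_{ji}$ on $I_i$ and $\gamma_{ji}$ on $I_j$. All other values are zero. Let $\Psi$ be a polynomial with zero diagonal that approximates this function within $\vartheta^2$. It depends on $\vartheta$ but not on $\delta$.

*Diagonal part.* On each $I_j$, add $\nu\alpha_j(v)/(T(v,v)d_v)$ to $\Phi^0_{jj}(v)$. Let $\Phi^1$ be a diagonal polynomial that approximates the resulting matrix within $\vartheta^2\delta^2$.

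Let $H$ be any teacher within $\varrho$ of $\mathbf I+\zeta^\tau(\Phi^1+\delta\Psi)$ in $\|\cdot\|_1$. By (A3), the interior of this ball contains a sum of decays. Moreover, $\iota(H)\le\delta\|\Psi\|_1+\varrho$. We will fix $\vartheta$ first, and then take $\delta$ small enough that $\iota(H)\le\varepsilon$.

Write $K=\mathrm{diag}(w)+\vartheta\delta\hat Z$ with $\hat Z$ off-diagonal. Suppose that, for a fixed constant $C_1$,

$$w\in\mathcal T^+,\qquad |\hat Z|\le C_1,\qquad |D-D_H|\le\vartheta^2\delta^2. \tag{12}$$

Then (5) and (6) give

$$\begin{aligned}F-\mathrm{Diag}(F)&=\vartheta\delta\big[L(w)(\hat Z-Z^\circ(w))+O(\vartheta)\big],\\ F_{jj}&=\nu\big[\mathcal S_j(w)+O(\vartheta+|\hat Z-Z^\circ(w)|)\big],\\ V&=-\tfrac12\mathrm{diag}(\pi(w_j))+O(\vartheta\delta).\end{aligned} \tag{13}$$

To check these expansions, note that $b_j=d_{w_j}\mathbf e_j+O(\vartheta\delta)$.

- The entry $\vartheta\delta\beta_{ji}$ multiplies $(b_i)_i$ and gives the forcing that defines $Z^\circ$.
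- The entry $\delta\gamma_{ji}$ multiplies $(b_j)_i$ and contributes $\nu\,T(w_j,w_j)\gamma_{ji}b_{ij}(\hat Z)$ to $F_{jj}$.
- The error in $\Psi$ contributes $O(\vartheta^2\delta)$ off the diagonal. Since this error has zero diagonal, it contributes only $O(\vartheta^3\delta^2)$ to $F_{jj}$.
- All other corrections to $F$ are $O(\vartheta^2\delta^2)$. They come from products of two quantities of size $\vartheta\delta$, the error in $\Phi^1$, the difference $D-G^{-1}$, and the perturbation of size $\varrho$.

### B.6. Control for All Time

For $z_0\in\Omega$, let $w^0\in\mathcal T$ correspond to $\xi=(z_0,(\ell_j\cdot z_0)_j,f(z_0))$. Define $\Theta(z_0)$ by

$$A=\sqrt\lambda\,\mathbf I,\qquad W=\mathrm{diag}(w^0),\qquad B=\lambda^{-1/2}\,\mathrm{diag}(d_{w^0_j}).$$

Start within $\varrho$ of these weights. Consider the maximal time interval on which the solution exists, $A$ is invertible and (12) holds. If $\tau=1$, also require $|P-\lambda\mathbf I|\le\lambda/2$. We show that none of these conditions can fail when $\vartheta$ is small.

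**The readout.** If $\tau\ge2$, integrating (4) with (13) gives

$$P=(\lambda+t)\big(\Delta+O(\vartheta\delta)\big),\qquad \Delta=\mathrm{diag}\left(\frac{\lambda+\int_0^t\pi(w_j)}{\lambda+t}\right).$$

By (7), the entries of $\Delta$ lie in a fixed compact subset of $(0,\infty)$. Also $\dot\Delta=O(1/\lambda)$.

If $\tau=1$, equation (1) gives $A^\top\dot A=\dot WW^\top+\dot BB^\top$. Hence $A^\top A-WW^\top-BB^\top$ is conserved, in analogy with balancedness in feedforward networks (Arora et al., 2018). Its initial value is $\lambda\mathbf I+O(1)$. Under our assumptions, $W=A^{-1}KA$ and $B=A^{-1}D$ are bounded, so $A^\top A=\lambda\mathbf I+O(1)$. The symmetric matrix $P$ has the same eigenvalues, so $P=\lambda\mathbf I+O(1)$. In this case put $\Delta=\mathbf I$.

In both cases $P\succeq c_1\lambda\mathbf I$ for a fixed $c_1>0$. Since $F=O(\vartheta\delta)$, equation (4) gives

$$\dot K=\Delta F\Delta^{-1}+O(\vartheta^2\delta^2). \tag{14}$$

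**The input weights.** The difference $E=D-D_H$ satisfies $\dot E=-PGE+O(1)$. Since $G\succeq\mathbf I$, and $G$ and $\dot G$ are bounded,

$$\tfrac{d}{dt}\mathrm{Tr}(E^\top GE)\le-2c_1\lambda|E|^2+O(|E|).$$

Initially $E=O(1/\lambda)$. Hence $E=O(1/\lambda)=O(\vartheta^3\delta^3)$ throughout, which improves the third condition in (12).

**The off-diagonal entries.** By (13) and (14), $\dot w=O(\nu)$ and

$$\tfrac d{dt}(\hat Z-Z^\circ)=\Delta\big(L(w)(\hat Z-Z^\circ)\big)\Delta^{-1}+O(\vartheta).$$

By (10), the linear operator here ranges over a fixed compact set of Hurwitz operators. Its derivative is $O(\nu+1/\lambda)$. Fact (A4) therefore gives

$$|\hat Z-Z^\circ|\le C_0e^{-ct}+O(\vartheta),$$

where $C_0$ and $c$ do not depend on $C_1$. The choice $C_1=C_0+\max_{\mathcal T^+}|Z^\circ|+1$ makes the second condition in (12) strict.

**The diagonal entries.** We now have $\dot w=\nu(\mathcal S(w)+r(t))$, where $r(t)=O(\vartheta+e^{-ct})$. Remove the transient by setting

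$$\bar w(t)=w^0+\nu\int_0^t\Big(\mathcal S(w(t'))+\frac{\vartheta\,r(t')}{\vartheta+e^{-ct'}}\Big)dt' .$$

Then $w-\bar w=O(\nu)$ and $\dot{\bar w}=\nu(\mathcal S(\bar w)+O(\vartheta))$. By (A1), $\bar w$ stays in $\mathcal T$. Thus $w$ stays away from the boundary of $\mathcal T^+$.

All conditions therefore persist. The matrices $K$, $D$ and $P^{-1}$ are bounded, $P$ grows at most linearly, and the operator norm of $K$ is uniformly below one. So the solution exists for all time.

The eigenvalues of $W$ are $\zeta_j=w_j+O(\vartheta^2\delta^2)$. By (11), the first $k$ coordinates of $\bar w(t/\nu)$ form the required $\varepsilon$-orbit. The formula for $\bar w$ gives its continuous dependence on the initial data. Finally, the student's impulse response $(K^lD)_l$ has $\iota=O(\vartheta\delta)\le\varepsilon$. ∎

## C. Proof of Theorem 3.2

### C.1. Reduced Coordinates

Write $R=\nu r^\top$ with $\nu>0$, and let dots now denote derivatives with respect to $\nu t$. Put $\hat{\mathcal E}_l=\sum_s\hat w^s\mathcal E_{l+s+1}$. These are the coefficients of $(\mathcal E(\zeta)-\mathcal E(\hat w))/(\zeta-\hat w)$, and they are bounded by $\|\mathcal E\|_1$.

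Equation (1) becomes $\dot W=r\dot q^\top$ and $\dot B=r\dot p^\top$, where

$$\dot q=-\sum_lW^lB\hat{\mathcal E}_l^\top,\qquad \dot p=-\mathcal E(\hat w)^\top. \tag{15}$$

We have $\mathcal E_0=\mathcal E(\hat w)-\hat w\hat{\mathcal E}_0$, and $\mathcal E_l=\hat{\mathcal E}_{l-1}-\hat w\hat{\mathcal E}_l$ for $l\ge1$. These identities give $\nu\dot A^\top=(W-\hat w\mathbf I)\dot q+B\dot p$. Integrating,

$$\begin{gathered}W=W^\circ+rq^\top,\qquad B=B^\circ+rp^\top,\\ A^\top=(A^\circ)^\top+\nu^{-1}\big[(W^\circ-\hat w\mathbf I)q+B^\circ p+\tfrac12(|q|^2+|p|^2)r\big],\end{gathered} \tag{16}$$

for constant matrices $A^\circ,W^\circ,B^\circ$. This is a recurrent analogue of the feedback-alignment invariant of Lillicrap et al. (2016). It makes (15) a closed system in $(q,p)$.

### C.2. Programming the Eigenvalues

Let $W=C+\mathbf 1q^\top$, where $C=\mathrm{diag}(c_1,\dots,c_{n_0})$. Suppose that $W$ has simple real eigenvalues $\zeta_j$, with spectral projectors $\Pi_j$. We first study

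$$\dot q=Q(q)=\sum_j\Pi_j\varphi(\zeta_j),\qquad \varphi(\zeta)=\alpha(\zeta)\mathbf 1+(\zeta\mathbf I-C)\beta(\zeta),$$

where $\alpha$ is scalar and $\beta$ is vector valued. First-order perturbation theory gives $\nabla_q\zeta_j=\Pi_j\mathbf 1$. Also $\Pi_j(\zeta_j\mathbf I-C)=\Pi_j(W-C)=\Pi_j\mathbf 1q^\top$. Hence

$$Q(q)=\sum_j\big(\alpha(\zeta_j)+\beta(\zeta_j)\cdot q\big)\nabla_q\zeta_j. \tag{17}$$

**The first $k$ eigenvalues.** Choose distinct $c_1,\dots,c_k\in(0,1)$ below all the intervals $I_i$. For $u\in\mathbb R^k$, put

$$\chi(\zeta,u)=1-\sum_{i\le k}\frac{u_i}{\zeta-c_i}.$$

By partial fractions, each $z$ near $\Omega$ determines a unique $u$ with $\chi(\zeta,u)=\prod_{i\le k}(\zeta-z_i)/(\zeta-c_i)$. The roots $z_i$ are simple and lie in disjoint intervals, so this correspondence is a diffeomorphism. Write $z=z(u)$ and $J=\partial z/\partial u$.

**The remaining eigenvalues.** Fix a small $\vartheta>0$, and a point $c_\infty\in(0,1)$ above all the $I_i$. Then $\chi(c_\infty,u)>0$. Apply (A2), in the variable $u$, to $(JJ^\top)^{-1}f/\chi(c_\infty,u)$. Index the terms by $j=k+1,\dots,n_0$. Choose distinct $c_j$ so close to $c_\infty$ that the functions $\chi_j(u)=\chi(c_j,u)$ are positive and

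$$\Big|JJ^\top\sum_{j>k}a_j\chi_j(u)e^{\ell_j\cdot u}-f(z(u))\Big|\le\vartheta\qquad\text{for }z(u)\in\Omega. \tag{18}$$

Write $q=(u,\delta y)$ with $y_j>0$. Define

$$\Delta_j=\log\frac{y_j}{\chi_j(u)}-\ell_j\cdot u,\qquad \mathcal T=\{q:\ z(u)\in\Omega,\ |\Delta_j|\le\vartheta'\text{ for all }j>k\}.$$

By (18), we can fix $\vartheta'>0$ so that $|JJ^\top\sum_ja_jy_j-f|\le2\vartheta$ on $\mathcal T$. The characteristic polynomial of $W$ is

$$\prod_{i\le n_0}(\zeta-c_i)\Big(\chi(\zeta,u)-\sum_{j>k}\frac{q_j}{\zeta-c_j}\Big).$$

At $q=(u,0)$, its roots are the distinct numbers $z_i(u)$ for $i\le k$ and $c_j$ for $j>k$. They are therefore real and smooth in $q$ nearby. On $\mathcal T$, for $i\le k<j$,

$$\zeta_i=z_i(u)+O(\delta),\qquad \zeta_j=c_j+\delta\frac{y_j}{\chi_j}+O(\delta^2),\qquad \nabla_q\zeta_j=\frac{\mathbf e_j}{\chi_j}+O(\delta).$$

For a fixed $M$ and small $\delta$, each $\zeta_j$ with $j>k$ lies in $I_j=[c_j+\delta/M,\,c_j+\delta M]$. All $n_0$ intervals are then disjoint and contained in $(0,1)$.

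**The choice of $\alpha$ and $\beta$.** For $\kappa\ge1$, define them by

$$\alpha(\zeta)+\beta(\zeta)\cdot q=\begin{cases}\sum_{j>k}(a_j)_i\,q_j/\delta,&\zeta\in I_i,\ i\le k,\\[2pt] \kappa\big(\ell_j\cdot u-\log\frac{\zeta-c_j}{\delta}\big),&\zeta\in I_j,\ j>k.\end{cases}$$

On $\mathcal T$, equation (17) gives

$$\dot u=J^\top\sum_ja_jy_j+O(\kappa\delta),\qquad \delta\dot y_j=-\frac{\kappa\Delta_j}{\chi_j}+O(1+\kappa\delta),$$

with constants independent of $\kappa$ and $\delta$. Hence

$$|\dot z-f(z)|\le2\vartheta+O(\kappa\delta),\qquad \delta\dot\Delta_j=-\frac{\kappa\Delta_j}{\chi_jy_j}+O(1+\kappa\delta).$$

Take $\kappa$ large and then $\delta$ small. Provided $\vartheta$ was small enough, $\mathcal T$ is a trap for $Q$, and $|\dot z-f(z)|<\varepsilon/2$ on it. We can also ensure $|(\zeta_i)_{i\le k}-z|<\varepsilon/2$.

Finally, replace $\varphi$ by $(1-\hat w\zeta)\psi(\zeta)$, where $\psi=\sum_l\psi_l\zeta^l$ is a vector polynomial. By Weierstrass's theorem, this changes $\varphi$ arbitrarily little on the intervals. By (A1), the conclusions above persist, and now

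$$Q(q)=(\mathbf I-\hat wW)\sum_lW^l\psi_l .$$

### C.3. Realization by RFLO

Take $n=m=n_0$, $r=\mathbf 1$ and $\nu=R_0/\sqrt{n_0}$. Put $v=(\mathbf I-\hat wC)\mathbf 1$. For large $\lambda$, set

$$W^\circ=C,\qquad B^\circ=\frac{\mathbf I-\hat wC}{\lambda},\qquad A^\circ=\lambda v^\top,\qquad H(\zeta)=v^\top+\lambda(\zeta-\hat w)\psi(\zeta)^\top .$$

Use $x=\lambda p+\hat wq$ in place of $p$. For $q\in\mathcal T$ and $|x|\le1$, equation (16) gives

$$\lambda B=\mathbf I-\hat wW+\mathbf 1x^\top,\qquad A=\lambda v^\top+O(1),$$

where constants are now independent of $\lambda$. The student's impulse response therefore has $\|\cdot\|_1$-norm $O(1)$. It follows that

$$\hat{\mathcal E}_l=-\lambda\psi_l^\top+O(1),\qquad \mathcal E(\hat w)=\Gamma(q)x^\top+O(1/\lambda).$$

Here, by the Sherman–Morrison formula,

$$\Gamma(q)=v^\top(\mathbf I-\hat wW)^{-1}\mathbf 1=n_0\frac{\det(\mathbf I-\hat wC)}{\det(\mathbf I-\hat wW)} .$$

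This is positive, since all eigenvalues of $C$ and $W$ lie in $(0,1)$. Equation (15) becomes

$$\dot q=Q(q)+O(|x|+1/\lambda),\qquad \dot x=-\lambda\Gamma(q)x+O(1).$$

For large $\lambda$, the set $\mathcal T'=\mathcal T\times\{|x|\le\lambda^{-1/2}\}$ is a trap on which $|\dot z-f(z)|<\varepsilon$. Fix such a $\lambda$, large enough also for (19) below. By (A1) and (A3), we can replace $H$ by a sum of decays and keep both properties.

### C.4. Wider Students

Add $n-n_0$ hidden units and as many inputs. Extend $r$, $W^\circ$, $A^\circ$ and $H$ by zeros, and extend $B^\circ$ by the diagonal block $\lambda^{-1/2}\mathbf I$. Denote the new coordinates of $q$ and $p$ by $\bar q$ and $\bar p=\lambda^{-1/2}(\bar x-\hat w\bar q)$. With a subscript $c$ for the original units,

$$W=\begin{pmatrix}W_c&\mathbf 1\bar q^\top\\0&0\end{pmatrix},\qquad B=\begin{pmatrix}B_c&\mathbf 1\bar p^\top\\0&\lambda^{-1/2}\mathbf I\end{pmatrix},\qquad A=(A_c,\bar A).$$

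Suppose $(q,x)\in\mathcal T'$ and $|\bar q|,|\bar x|\le1$. By (16), $A_c=\lambda v^\top+O(1)$ and $\bar A=O(|\bar q|+|\bar x|)$. The transposed error on the new inputs is

$$\lambda^{-1/2}\Big[A_c(\mathbf I-\zeta W_c)^{-1}\mathbf 1\,\big(\bar x+(\zeta-\hat w)\bar q\big)+\bar A^\top\Big].$$

The bottom rows of $W^lB$ vanish for $l\ge1$. So (15) gives

$$\dot{\bar q}=-(v\cdot\mathbf 1)\bar q+O(|\bar x|+|\bar q|/\lambda),\qquad \dot{\bar x}=-\lambda\Gamma\bar x+O(|\bar x|+|\bar q|).$$

The constants do not depend on $\lambda$, on $n$, or on the teacher's response to the original inputs. Since $v\cdot\mathbf 1>0$, for large $\lambda$ we have

$$\tfrac d{dt}\big(|\bar q|^2+|\bar x|^2\big)<0\qquad\text{whenever }(\bar q,\bar x)\ne0. \tag{19}$$

At $(\bar q,\bar x)=0$, the equations for $(q,x)$ are those of C.3. Hence the product of $\mathcal T'$ with a small enough ball is a trap, on which $|\dot z-f(z)|<\varepsilon$. The new eigenvalues of $W$ are zero.

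### C.5. Open Sets of Initial Weights

Define $\Theta(z_0)$ by (16) at the point with $z(u)=z_0$, $\Delta_j=0$, $x=0$ and $\bar q=\bar x=0$. Nearby initial weights can be written in the form (16) with the *same* initial $(q,p)$ and slightly different constants $A^\circ,W^\circ,B^\circ$.

The field (15) depends continuously on these constants, on $r$ and on $H$, uniformly over the trap. By (A1), the perturbed trajectory remains in the trap forever, and $z(u(\cdot))$ is the required $\varepsilon$-orbit. The first $k$ eigenvalues remain real, simple and within $\varepsilon$ of it. The other eigenvalues stay away from $I_1,\dots,I_k$ and from the unit circle.

Finally, RFLO is equivariant under orthogonal changes of the hidden basis. This gives the result for every $R$ of norm $R_0$. ∎

## D. Proof of Corollary 3.3

Use coordinates $z=(\xi,a,b)\in\mathbb C\times\mathbb R^2$. Let $h\ge0$ be smooth and vanish exactly on $(-\infty,0]$. On $|z|\le10$, define $f$ by

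$$\dot\xi=i\xi+(1-|\xi|^2)\xi,\qquad \dot a=\kappa h(-\mathrm{Im}\,\xi)(b-a),\qquad \dot b=\kappa h(\mathrm{Im}\,\xi)(-3\cos\pi a-b).$$

Extend $f$ smoothly so that $f(z)=-z$ on $|z|=11$, and let $\Omega$ be the ball of radius $11$. A dilation and a translation make this a target, with the origin sent to $\bar\zeta$. Apply either theorem, and use the path $\Theta(1,a_0,a_0)$ for $a_0\in[-2,2]$. We work in the unscaled coordinates.

Along the associated $\varepsilon$-orbits, $|\xi|=1+O(\varepsilon)$ and the angular speed of $\xi$ is $1+O(\varepsilon)$. Let $a_j$ be the value of $a$ when the angle equals $2\pi j$. It is continuous in $a_0$.

During the next half-turn, $a=a_j+O(\varepsilon)$ and $b$ relaxes towards $-3\cos\pi a_j$. During the second half-turn, $b$ changes by $O(\varepsilon)$ and $a$ relaxes towards $b$. Take $\kappa$ large and then $\varepsilon$ small. By induction over turns, $|a|,|b|\le4$ for all time, and

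$$|a_{j+1}+3\cos\pi a_j|\le\tfrac12 .$$

The orbit thus stays in $|z|\le10$ and keeps turning. This also holds for initial weights near the path, which proves part 1.

For part 2, suppose that the range of $a_j$ on some compact interval of values $a_0$ contains $[-2,2]$. This holds for $j=0$. By continuity, there is a compact subinterval on which $s_ja_j$ has range exactly $[1,2]$. On this subinterval, $a_{j+1}$ takes a value at least $5/2$ and a value at most $-5/2$. Its range therefore contains $[-2,2]$, and we can repeat the argument.

The nested intervals have a common point, at which $s_ja_j\ge1$ for every $j$. When $|\phi-2\pi j-\pi/2|\le1$, the orbit is in the first half of its $j$-th turn, so $a=a_j+O(\varepsilon)$. The eigenvalues are within $\varepsilon$ of the rescaled orbit, and part 2 follows. ∎
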